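# Huard's Dual Algorithm Without a Step Bound: the Hölder Threshold 1/3 in Corank One and a C<sup>∞</sup> Counterexample in Corank Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huard's dual algorithm [1] needs no Slater point, because a fixed bound on the trial steps keeps the multipliers bounded. We ask when this bound can be dropped, for concave programs that have a strongly concave objective and a Lagrange multiplier. The answer depends on the corank, the number of independent linear relations among the active constraint gradients at the solution.

In corank one, every run is bounded if the gradients of the data are locally Hölder continuous with exponent 1/3. For every smaller exponent there is a counterexample. In corank two there is a counterexample with three variables and three C<sup>∞</sup> constraints. In both examples the line search is exact, the dual values stay away from the optimum, and the primal iterates converge to a feasible point that is not optimal. For quadratic programs of any corank, every run is bounded. If the trial steps stay away from zero, bounded runs have dual error O(1/k), and real-analytic constraints suffice for primal convergence.

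## I. Definitions-Properties

Let $\phi_0,\dots,\phi_m$ be concave $C^1$ functions on $\mathbb R^n$, and write $\phi=(\phi_1,\dots,\phi_m)$.

**PROBLEM 1:** Maximize $\phi_0(x)$ subject to $\phi(x)\ge0$.

**Assumption 1:** $\phi_0(x)+\frac\mu2|x|^2$ is concave for some $\mu>0$.

For $\pi\ge0$, the Lagrangian $\psi(x,\pi)=\phi_0(x)+\pi\cdot\phi(x)$ then has a unique maximizer $z(\pi)$, which depends continuously on $\pi$. The function $\theta(\pi)=\psi(z(\pi),\pi)$ is convex, with gradient $\phi(z(\pi))$.

**PROBLEM 2:** Minimize $\theta(\pi)$ subject to $\pi\ge0$.

**Assumption 2:** Problem 2 has a solution $\hat\pi$.

Both assumptions are in force throughout. By the Kuhn-Tucker conditions, $\hat x=z(\hat\pi)$ is the unique solution of Problem 1, and $\theta(\hat\pi)=\phi_0(\hat x)$. Put
$$\Delta(\pi)=\theta(\pi)-\theta(\hat\pi),\qquad Jr=\sum_{i=1}^m r_i\nabla\phi_i(\hat x).$$
Constraint $i$ is *active* if $\phi_i(\hat x)=0$. A *relation* is a vector $r$ supported on the active constraints with $Jr=0$. The *corank* is the dimension of the space of relations.

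**LEMMA 1:** On each level set $S=\{\pi\ge0:\Delta(\pi)\le\Delta_0\}$, the map $z$ is bounded and $\nabla\theta$ has a Lipschitz constant $D>0$. If $\phi$ is Lipschitz on $\mathbb R^n$, then $\nabla\theta$ is Lipschitz on the whole orthant.

**PROOF:** Let $\Gamma_i(z)=\phi_i(z)+\nabla\phi_i(z)\cdot(\hat x-z)-\phi_i(\hat x)\ge0$. At $z=z(\pi)$ we have $\nabla_x\psi=0$, so
$$\Delta(\pi)=\pi\cdot\phi(\hat x)+\Gamma_0(z)+\sum_{i=1}^m\pi_i\Gamma_i(z),\qquad \Gamma_0(z)\ge\tfrac\mu2|z-\hat x|^2. \tag{1}$$
All terms are nonnegative, so $z(S)$ lies in a ball. For $z'=z(\pi')$, strong concavity gives $\mu|z-z'|^2\le(\pi-\pi')\cdot(\phi(z)-\phi(z'))$. We may therefore take $D=K^2/\mu$, where $K$ is a Lipschitz constant of $\phi$ on the ball, or on $\mathbb R^n$. ∎

## II. The Algorithm

Define $d(\pi)$ by $d_i=-\phi_i(z(\pi))$, except that $d_i=0$ when $\pi_i=0$ and $\phi_i(z(\pi))>0$. An iteration from $\pi^k\ge0$ is as follows.

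1. Compute $d^k=d(\pi^k)$. If $d^k=0$, stop: $\pi^k$ is optimal.
2. Choose any trial step $\lambda_k'>0$ with $\pi^k+\lambda_k'd^k\ge0$.
3. Let $\tilde\lambda_k$ be the first of $\lambda_k',\lambda_k'/2,\dots$ that strictly decreases $\theta$.
4. Let $\lambda_k$ be the better of $\tilde\lambda_k$ and $\tilde\lambda_k/2$, with ties broken arbitrarily. Put $\pi^{k+1}=\pi^k+\lambda_kd^k$.

This is the bisection version of the algorithm in [1]. Step 4 is the extra subdivision prescribed in its Remark, applied at every iteration. A *run* is an infinite sequence produced in this way. It is *exact* if each $\pi^{k+1}$ minimizes $\theta$ on the feasible part of the search line.

Take $S$ to be the level set of $\pi^0$, and write
$$\Delta_k=\Delta(\pi^k),\quad E_k=\Delta_k-\Delta_{k+1},\quad R_k=|\pi^k-\hat\pi|,\quad s_k=\lambda_k|d^k|.$$

**LEMMA 2:** Every run satisfies
$$d^k\cdot(\pi^k-\hat\pi)\le-\Delta_k,\qquad R_{k+1}^2\le R_k^2-2\lambda_k\Delta_k+s_k^2, \tag{2}$$
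$$E_k\ge\tfrac14\min(\tilde\lambda_k,1/D)\,|d^k|^2,\qquad \tilde\lambda_k\ge\min(\lambda_k',1/(2D)). \tag{3}$$

**PROOF:** The vector $d^k+\nabla\theta(\pi^k)$ is nonnegative and is supported where $\pi_i^k=0$. Together with convexity, this gives (2).

Let $f(\lambda)=\theta(\pi^k+\lambda d^k)-\theta(\pi^k)$, so that $f'(0)=-|d^k|^2$. As long as the point stays in $S$ and $\lambda\le1/D$, we have $f(\lambda)\le-\lambda|d^k|^2/2$. Thus $f$ cannot return to zero in this range, and the inequality holds for every feasible $\lambda\le1/D$. This gives the bound on $\tilde\lambda_k$, and the bound on $E_k$ when $\tilde\lambda_k/2\le1/D$. Otherwise convexity and $f(\tilde\lambda_k)<0$ give $f(\tilde\lambda_k/2)\le\frac12f(1/D)$. ∎

For any $h\ge1/D$, (3) implies
$$s_k^2\le4Dh^2E_k\qquad\text{whenever }\lambda_k\le h. \tag{4}$$
By (2), a run whose steps are all at most $h$ is therefore bounded. This is Huard's argument. We impose no such bound.

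**LEMMA 3:** Suppose that $\pi^k>0$ and $\nabla\theta(\pi^k)\ne0$ for all $k$. Suppose also that $\pi^{k+1}-\pi^k$ is a negative multiple of $\nabla\theta(\pi^k)$, and that consecutive gradients are orthogonal. Then $(\pi^k)$ is an exact run, and each line minimizer is unique.

**PROOF:** By orthogonality and convexity, $\pi^{k+1}$ is a line minimizer. The algorithm accepts it when it is the trial point.

Let $z=z(\pi^{k+1})$. By orthogonality, $\psi(z,\cdot)$ is constant on the line, so a second minimizer $\pi$ would also have $z(\pi)=z$. The affine map $\nabla_x\psi(z,\cdot)$ would then vanish on the whole line. Hence $z(\pi^k)=z$, and two nonzero orthogonal gradients would be equal. ∎

## III. Convergence

The letters $c,C$ denote positive constants that may change from line to line.

**LEMMA 4:** Let $\pi$ vary in $S$.

(a) If $\phi_1,\dots,\phi_m$ are real-analytic, then $z(\pi)\to\hat x$ as $d(\pi)\to0$.

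(b) If $\phi_0,\dots,\phi_m$ are quadratic, then $|Jd(\pi)|\ge c|d(\pi)|$ whenever $d(\pi)$ is small enough.

**PROOF:** (a) Pass to a sequence with $d\to0$ and $z\to\bar z$. Since $\phi(z)\ge-d$, the point $\bar z$ is feasible. Put $y=(\hat x-\bar z)/2$.

If $\phi_i(\bar z+y)>0$, then eventually $\phi_i(z+y)>|d|$. Otherwise $\phi_i$ vanishes on $[\bar z,\hat x]$, and by analyticity on $\bar z+\mathbb Ry$. Being concave, it is then invariant under translation by $y$.

When $\pi_i>0$ we have $\phi_i(z)=-d_i$, so in both cases $\phi_i(z+y)\ge\phi_i(z)$. As $z$ maximizes the Lagrangian, $\phi_0(z+y)\le\phi_0(z)$. In the limit, $\phi_0(\bar z+y)\le\phi_0(\bar z)\le\phi_0(\hat x)$. Strict concavity forces $\bar z=\hat x$.

(b) Translate so that $\hat x=0$. Write $\phi_i(x)=\phi_i(0)+l_i(x)-|K_ix|^2$, with $l_i$ linear and $K_0$ injective. By (a), $z$ is small, so $\pi_i=d_i=0$ for inactive $i$. For active $i$,
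$$l_i(z)\ge-|d|,\qquad\text{and}\qquad |l_i(z)|\le|d|+C|z|^2\ \text{ if }\pi_i>0. \tag{5}$$

Consider the forms $l_i$ and all coordinates of the maps $K_i$. The vectors at which each of these forms either vanishes or has the same sign as at $z$ make up a pointed polyhedral cone. Write $z$ as a sum of at most $n$ nonzero vectors $y$ on its extreme rays. Only finitely many cones occur, so $l_i(y)\ne0$ implies $c|y|\le|l_i(y)|\le|l_i(z)|$.

Suppose that a summand had $l_i(y)\ge0$ for all active $i$, with equality whenever $\pi_i>0$. Stationarity at $z$ would give
$$l_0(y)=2K_0z\cdot K_0y+2\sum_i\pi_iK_iz\cdot K_iy>0.$$
This contradicts $l_0(y)=-\sum_i\hat\pi_il_i(y)\le0$. Hence (5) bounds every summand by $C(|d|+|z|^2)$, and so $|z|\le C|d|$. Finally,
$$|d|^2=-d\cdot\phi(z)\le C|Jd|\,|d|+C|d|^3,$$
which proves (b). ∎

**THEOREM 1:** Every run is bounded in each of the following cases:

(i) the corank is zero;

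(ii) the corank is one, and $\nabla\phi_0,\dots,\nabla\phi_m$ are locally Hölder continuous with exponent $1/3$;

(iii) $\phi_0,\dots,\phi_m$ are quadratic.

If $\inf_k\lambda_k'>0$, a bounded run has $\Delta_k=O(1/k)$ and $|z(\pi^k)-\hat x|^2=O(1/k)$. If $\inf_k\lambda_k'>0$ and the constraints are real-analytic, then $z(\pi^k)\to\hat x$ in any corank.

**PROOF:** If $\inf\lambda_k'>0$, then $E_k\ge c|d^k|^2$ by (3). So $d^k\to0$, and Lemma 4(a) gives the last statement. For a bounded run, (2) then gives $E_k\ge c\Delta_k^2$, that is, $1/\Delta_{k+1}-1/\Delta_k\ge c$. With (1), this proves the rates.

For boundedness, suppose that a run is unbounded.

*Direction of escape.* Let $r$ be any limit of $(\pi^k-\hat\pi)/R_k$ along a subsequence with $R_k\to\infty$. Then $r\ge0$, and the ray $\hat\pi+\mathbb R_+r$ lies in $S$. A convex function bounded above on a ray is nonincreasing on it, so every point of this ray solves Problem 2. Hence $Jr=0$ and $r\cdot\phi(\hat x)=0$. Thus $r$ is a nonzero relation, which settles (i).

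By concavity, $r\cdot\phi\le0$ everywhere, so $r\cdot d^k\ge0$. The sequence $r\cdot\pi^k$ is nondecreasing and unbounded. Therefore $R_k\to\infty$ along the whole run, and $J(\pi^k-\hat\pi)=o(R_k)$. In case (ii), $r$ is unique, so $(\pi^k-\hat\pi)/R_k\to r$.

*Critical steps.* By (2), $\log(R_{k+1}^2/R_k^2)\le s_k^2/R_k^2$. We obtain a contradiction by showing that these ratios are summable over the steps with $R_{k+1}>R_k$.

Fix a large $h\ge1/D$. The constants below do not depend on $h$. Steps with $\lambda_k\le h$ are covered by (4). Call a step *critical* if $R_{k+1}>R_k$ and $\lambda_k>h$. For such a step, (2) gives $s_k^2>2\lambda_k\Delta_k$. Together with (3), this yields
$$E_k\ge\frac{\Delta_k^2}{Ds_k^2},\qquad \Delta_k\le\varepsilon s_k,\quad\text{where }\varepsilon=\sqrt{\Delta_0/(2h)}. \tag{6}$$

Let $\delta=\pi^{k+1}-\pi^k$. We claim that all late critical steps satisfy
$$|J\delta|\ge cs_k,\qquad s_k\le R_k. \tag{7}$$
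In case (iii), $d^k\to0$ along critical steps by (3), and Lemma 4(b) gives the first inequality.

In case (ii), we have $\delta\cdot(\pi^k-\hat\pi)\le0\le\delta\cdot(\pi^{k+1}-\hat\pi)$, so $\delta\cdot r=o(s_k)$. The map sending $\delta$ to $J\delta$ and to the inactive coordinates of $\delta$ has kernel $\mathbb Rr$. By (1), those coordinates are $O(\Delta_k)=O(\varepsilon s_k)$. The first inequality follows if $h$ is large.

In both cases $J\delta=o(R_k+R_{k+1})=o(R_k+s_k)$, which gives the second inequality.

*Gain from the extra subdivision.* Suppose that a function $F$ satisfies
$$F(x+v)\ge F(x)+\nabla F(x)\cdot v-H|v|^{4/3}\qquad(|v|\le1).$$
If $0\le G\le\min(|\nabla F(x)|,2H)$, a move of length $(G/2H)^3$ along the gradient shows that
$$\sup F\ge F(x)+G^4/(16H^3). \tag{8}$$

Put $\tilde\delta=\tilde\lambda_kd^k\in\{\delta,2\delta\}$, $\bar\pi=\pi^k+\tilde\delta/2$ and $y=z(\bar\pi)$. Apply (8) at $\hat x$ to $F(x)=\phi_i(x)-\nabla\phi_i(y)\cdot x$. Since $y$ lies in a fixed ball, this gives
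$$\Gamma_i(y)\ge c|\nabla\phi_i(y)-\nabla\phi_i(\hat x)|^4.$$
We have $|\tilde\delta_i|\le2\bar\pi_i$, because $\bar\pi\pm\tilde\delta/2\ge0$. Also $\bar\pi_i\Gamma_i(y)\le\Delta_k$ by (1). Hence
$$|\tilde\delta_i|\,|\nabla\phi_i(y)-\nabla\phi_i(\hat x)|\le C|\tilde\delta_i|^{3/4}\Delta_k^{1/4}\le C\varepsilon^{1/4}s_k.$$
For large $h$, (7) now shows that $\nabla_x\psi(y,\pi^k)=-\frac12\sum_i\tilde\delta_i\nabla\phi_i(y)$ has norm at least $cs_k$.

Apply (8) to $\psi(\cdot,\pi^k)$ at $y$, with $H=CR_k$. We get $\theta(\pi^k)\ge\psi(y,\pi^k)+cs_k^4/R_k^3$. Also $\theta(\pi^k)>\theta(\pi^k+\tilde\delta)\ge\psi(y,\pi^k+\tilde\delta)$. Averaging these inequalities and using Step 4 gives
$$E_k\ge\theta(\pi^k)-\theta(\bar\pi)\ge cs_k^4/R_k^3. \tag{9}$$

*Summation.* Take the geometric mean of the bounds on $E_k$ in (6) and (9), with weights $1/3$ and $2/3$:
$$\frac{s_k^2}{R_k^2}\le\frac{CE_k}{\Delta_k^{2/3}}\le3C\bigl(\Delta_k^{1/3}-\Delta_{k+1}^{1/3}\bigr).$$
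The right side is summable, which gives the contradiction. ∎

## IV. Divergence

In this section $\phi_0(x)=-|x|^2/2$, and the constraints are concave, Lipschitz, and zero at the origin. Thus $\hat x=0$, the optimal value is $0$, and $\hat\pi=0$ solves Problem 2. By Lemma 1, $\nabla\theta$ is Lipschitz on the orthant.

We say that a run *fails* if it satisfies the hypotheses of Lemma 3 and
$$|\pi^k|\to\infty,\qquad \theta(\pi^k)\to\tfrac32,\qquad z(\pi^k)\to(0,\dots,0,1),$$
where the last limit is feasible. The value of this limit is $-1/2$. A failing run is exact and never meets the boundary of the orthant.

In both constructions, the indices start from a sufficiently large integer.

### Corank one

**LEMMA 5:** Let $0<\gamma<1$ and $q=1+1/\gamma$. Suppose that points $z_k$, numbers $A_k$ and bounded vectors $a_k$ satisfy, for all $j,k$,
$$S_{kj}:=A_j-A_k-a_k\cdot(z_j-z_k)\ge c|a_j-a_k|^q. \tag{10}$$
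Then there is a convex Lipschitz function $A$ with $\gamma$-Hölder gradient such that $A(z_k)=A_k$ and $\nabla A(z_k)=a_k$.

**PROOF:** We use the convex envelope construction of [2]. Let $\ell_k(x)=A_k+a_k\cdot(x-z_k)$ and $f_j(x)=\ell_j(x)+M|x-z_j|^{1+\gamma}$. By (10) and Young's inequality, $\ell_k\le f_j$ for all $j,k$ if $M$ is large. With $K=\sup|a_k|$, put
$$A(x)=\inf\Bigl\{\sum_j\alpha_jf_j(y_j)+K\Bigl|x-\sum_j\alpha_jy_j\Bigr|\Bigr\},$$
the infimum being over points $y_j$ and finite convex weights $\alpha_j$.

This function is convex and Lipschitz, and $\ell_k\le A\le f_k$. Translating all the $y_j$ shows that $A(x+v)+A(x-v)-2A(x)\le C|v|^{1+\gamma}$. For a convex function, this implies that the gradient exists and is $\gamma$-Hölder. ∎

**THEOREM 2:** For every $0<\gamma<1/3$ there is a program of corank one, with $m=n=4$ and $\gamma$-Hölder constraint gradients, that has a failing run.

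**PROOF:** It suffices to treat $\gamma=1/(3+4\varepsilon)$ with $0<\varepsilon<1$. Then $q=4+4\varepsilon$.

*Two interleaved zigzags.* Put
$$p=\frac{2+2\varepsilon}{1+2\varepsilon},\qquad \sigma_k^{-2}=(2p-2)(k+k^{1-\varepsilon}),\qquad U_k=\sigma_k^{1+2\varepsilon}.$$
Then $U_k^{p-1}=\sigma_k\asymp k^{-1/2}$, $U_k^p\asymp k^{-1-\varepsilon}$ and $U_k^2\asymp k^{-1-2\varepsilon}$. For large real $k$, let
$$F(k)=\log\left[\frac{U_k^p}{U_{k+2}^p}\cdot\frac{1-p\sigma_k\sigma_{k+2}}{1+p\sigma_k^2}\right].$$
In the variables $a=1/k$ and $b=k^{-\varepsilon}$, this function is analytic near $(0,0)$. Expansion in $a$ gives
$$F=2(1-\varepsilon^2)\frac{ab}{1+b}+a^2Q(a,b),$$
with $Q$ analytic. Hence $F(k)\asymp k^{-1-\varepsilon}$ and $-F'(k)\asymp k^{-2-\varepsilon}$. The numbers $L_k=2\exp\sum_{i\ge0}F(k+2i)$ therefore satisfy
$$L_k\to2,\qquad L_k-L_{k+1}\asymp k^{-1-\varepsilon}. \tag{11}$$

With $\epsilon_k=(-1)^{\lfloor k/2\rfloor}$, define
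$$t_k=\frac{L_k}{(p-1)U_k^p},\qquad P_k=t_k(\epsilon_kp\sigma_k,\,1),\qquad W_k=U_k(\epsilon_k,\,-\sigma_k).$$
By construction, $t_{k+2}(1-p\sigma_k\sigma_{k+2})=t_k(1+p\sigma_k^2)$. This says that $P_{k+2}-P_k$ is a negative multiple of $W_k$. Moreover,
$$P_k\cdot W_j=L_k-t_k\,\mathcal B(\epsilon_jU_j,\epsilon_kU_k), \tag{12}$$
where, since $1<p<2$,
$$\mathcal B(u,v)=|u|^p-|v|^p-p|v|^{p-2}v(u-v)\ge c\max(|u|,|v|)^{p-2}(u-v)^2.$$

Define vectors in $\mathbb R^4$ by the following table.

| | $X_k$ | $G_k$ | $z_k$ |
|---|---|---|---|
| $k$ odd | $(P_k,P_{k+1})$ | $(W_k,0,0)$ | $(\epsilon_kU_k,\,0,\,-U_k^p/2,\,1)$ |
| $k$ even | $(P_{k+1},P_k)$ | $(0,0,W_k)$ | $(0,\,\epsilon_kU_k,\,U_k^p/2,\,1)$ |

Then $X_{k+1}-X_k$ is a negative multiple of $G_k$, and $G_k\cdot G_{k+1}=0$.

*The program.* Let $\mathcal O$ be an orthogonal map that sends $(0,1,0,1)$ to a positive multiple of $(1,1,1,1)$. For a convex function $A$ still to be chosen, put
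$$\Phi(x)=(x_1,\ x_3-A(x),\ x_2,\ -x_3-A(x)),\qquad \phi=\mathcal O\Phi,\qquad \pi^k=\mathcal OX_k.$$
Each $\phi_i$ is concave. Since $X_k/t_k\to(0,1,0,1)$, we have $\pi^k>0$ and $|\pi^k|\to\infty$.

Writing $X_k=(\xi_1,\tau_1,\xi_2,\tau_2)$, set
$$T_k=t_k+t_{k+1},\qquad A_k=U_k^p/2,\qquad a_k=\frac{(\xi_1,\xi_2,\tau_1-\tau_2,0)-z_k}{T_k}.$$
If $A$ has value $A_k$ and gradient $a_k$ at $z_k$, then $z(\pi^k)=z_k$ and $\nabla\theta(\pi^k)=\mathcal OG_k$.

*Verification of (10).* The definitions give
$$T_kS_{kj}=X_k\cdot(G_k-G_j)+z_k\cdot(z_j-z_k),\qquad a_k=\sigma_k\omega_k+O(1/k), \tag{13}$$
where $\omega_k$ depends only on $k$ modulo 4. Let $j\ne k$ and $N=\min(j,k)$, and let $k'\in\{k,k+1\}$ have the parity of $j$. By (12),
$$X_k\cdot(G_k-G_j)=L_k-L_{k'}+t_{k'}\mathcal B(\epsilon_jU_j,\epsilon_{k'}U_{k'}). \tag{14}$$
Note that $T_kU_N^p\ge c$.

CASE 1: $j\not\equiv k\pmod4$. We claim that (14) is at least $cT_kU_N^pN^{-1-\varepsilon}$. If $j\equiv k+2$, the two signs are opposite, so $\mathcal B\ge cU_N^p$. The same bound holds if $k>2N$. In the remaining case $k'=k+1$ and $T_kU_N^p\le C$, and (11) proves the claim.

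The term $z_k\cdot(z_j-z_k)$ is $O(U_N^2)=o(N^{-1-\varepsilon})$. Hence
$$S_{kj}\ge cN^{-2-2\varepsilon}\ge c\sigma_N^q\ge c|a_j-a_k|^q.$$

CASE 2: $j\equiv k\pmod4$. Put $\vartheta=|U_j-U_k|/U_N$, so that $c/N\le\vartheta\le1$. Now (14) is at least $cT_kU_N^p\vartheta^2$, while $z_k\cdot(z_j-z_k)=O(U_N^2\vartheta)=o(\vartheta^2)$. So $S_{kj}\ge cU_N^p\vartheta^2$. On the other hand,
$$|a_j-a_k|\le C(\sigma_N\vartheta+1/N)\le C\sigma_N\vartheta^{1/2}.$$
Since $q\ge4$ and $\sigma_N^q\le U_N^p$, inequality (10) follows.

Finally, add the origin to the data, with value and gradient zero. The two new quantities in (10) are $A_k$ and $(L_k-|z_k|^2)/T_k$. Both are at least $cU_k^p\ge c|a_k|^q$.

Lemma 5 now supplies $A$. All four constraints are active at the origin, where $\Phi$ has a derivative of rank three, so the corank is one. We have $z_k\to(0,0,0,1)$, $\phi(z_k)\to0$, and $\theta(\pi^k)=L_k-|z_k|^2/2\to3/2$. ∎

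### Corank two

With two relations, a run can move outward by steps that lie almost in the kernel of $J$. Inequality (7) is then lost, and no degree of differentiability restores it.

**THEOREM 3:** There are convex Lipschitz $C^\infty$ functions $A_1,A_2\ge0$ on $\mathbb R^3$, zero at the origin, such that the program
$$\text{maximize }-|x|^2/2\quad\text{subject to}\quad x_1-A_1(x)\ge0,\quad x_1-A_2(x)\ge0,\quad -x_1\ge0$$
has a failing run. Its corank is two.

**PROOF:** Let $e_1,e_2,e_3$ be the unit vectors. The constraint gradients at the origin are $e_1,e_1,-e_1$, which gives the corank. With $\nu=(1,1,-1)$, the point $z=z(\pi)$ is characterized by
$$\pi_1\nabla A_1(z)+\pi_2\nabla A_2(z)=(\nu\cdot\pi)e_1-z. \tag{15}$$

The run will be $q_j,q_j',q_{j+1},q_{j+1}',\dots$. At stage $j$, let $+$ denote the index in $\{1,2\}$ with the parity of $j$, and let $-$ denote the other. At that stage we list dual coordinates in the order $(+,-,3)$. Put
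$$w_j=e^{\sqrt j},\qquad v_j=w_{j+1}-w_j,\qquad \eta_j=\frac{v_j}{w_j}\sim\frac1{2\sqrt j},\qquad r_j=\frac{w_j}{j^2}=o(v_j).$$
Write $a\simeq b$ if $a-b=O(2^{-j}e^{C\sqrt j})$ for some $C$.

*The dual points.* Let
$$\bar q_j=(2^j-2v_j,\ 1,\ 2^j-2v_j+1-w_j),\qquad V_j=\bar q_{j+1}+r_{j+1}\nu-\bar q_j.$$
The indices $+$ and $-$ are exchanged at each stage. Hence, in the order of stage $j$,
$$V_j=(-2^j+2v_j,\ 2^{j+1}-2v_j,\ 2^j-v_j)+o(v_j),\qquad \nu\cdot V_j\sim v_j.$$

Choose $g_j=\nu-(\alpha_j^+,\alpha_j^-,0)$ orthogonal to $V_{j-1}$ and $V_j$. Up to factors $1+o(1)$ in the coefficients, the two equations are
$$2^j\alpha_j^+-2^{j-1}\alpha_j^-=v_j,\qquad -2^j\alpha_j^++2^{j+1}\alpha_j^-=v_j.$$
Also write $g_j'=-V_j/(V_j)_3=\nu-(\beta_j^+,\beta_j^-,0)$. Then
$$2^j\alpha_j^+\sim\tfrac53v_j,\qquad 2^j\alpha_j^-\sim\tfrac43v_j,\qquad 2^j\beta_j^+\sim v_j,\qquad \beta_j^-\to3. \tag{16}$$

Define
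$$q_j'=\bar q_j+\sum_{i>j}r_i(g_i-\nu),\qquad q_j=q_j'+r_jg_j.$$
We have $q_j'\simeq\bar q_j$ and $q_j\simeq\bar q_j+r_j\nu$, so these points are positive and tend to infinity. Also $q_{j+1}-q_j'=V_j$ exactly. The successive steps are thus negative multiples of $g_j,g_j',g_{j+1},\dots$, and consecutive steps are orthogonal.

*The primal points.* Define $L_j\to2$ and $L_j'$ by
$$L_{j+1}=L_j\bigl[1-3j^{-2}(1+\tfrac32\eta_j)\bigr],\qquad L_j'=L_j\bigl[1-3j^{-2}(1+\tfrac43\eta_j)\bigr].$$
Put $u_j=L_j/(g_j\cdot q_j)$ and $u_j'=L_j'/(w_j-2^j\beta_j^+)$. By (16),
$$\frac{w_j}{L_j}\,(u_j,\ u_j',\ u_{j+1})=(1,1,1)+\eta_j\,(\tfrac53,\ 1,\ \tfrac23)+o(\eta_j). \tag{17}$$
In particular, $u_j>u_j'>u_{j+1}$.

The primal points will be $z_j=(u_j,0,1)$ and $z_j'=(u_j',\pm\rho_j,1)$, with $\rho_j$ chosen below. We need (15) at the pairs $(q_j,z_j)$ and $(q_j',z_j')$, together with
$$A_\pm(z_j)=u_j\alpha_j^\pm,\qquad A_\pm(z_j')=u_j'\beta_j^\pm. \tag{18}$$
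These conditions give $\nabla\theta(q_j)=u_jg_j$ and $\nabla\theta(q_j')=u_j'g_j'$.

*Local pieces.* Fix two nonnegative convex Lipschitz $C^\infty$ functions $\chi$ and $\zeta$ on $\mathbb R$. We require $\chi(t)=\max(t,0)$ for $|t|\ge1$. We require $\zeta(t)=0$ for $t\le0$, and $\zeta(t)=\exp(-t^{-1/8})$ for small $t>0$. Put $\delta_j=2^{-j}j^{-3}$ and $\chi_j(t)=\delta_j\chi(t/\delta_j)$. We shall take
$$A_i(x)=a_i(x)+\zeta\bigl((-1)^ix_2\bigr),$$
with $a_i$ assembled from the following pieces, defined in this order.

- $M_j(x)=u_j\alpha_j^-+2^{-j}\bigl[w_j(x_1-u_j)+1-x_3\bigr]$.
- $B_j$ is affine, with $B_j(z_j)=u_j\alpha_j^+$. Its gradient is determined by (15) at $(q_j,z_j)$, with $B_j$ in place of $A_+$ and $M_j$ in place of $A_-$.
- $N_j=B_{j+1}+\chi_j(M_j-B_{j+1})$. None of $M_j,B_j,N_j$ depends on $x_2$.
- $\rho_j>0$ solves $\zeta(\rho_j)=u_j'\beta_j^--N_j(u_j',0,1)$. If $i$ is the index $-$ of stage $j$, the second coordinate of $z_j'$ is $(-1)^i\rho_j$.
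- $B_j'$ is affine, with $B_j'(z_j')=u_j'\beta_j^+$. Its gradient is determined by (15) at $(q_j',z_j')$, with $B_j'$ in place of $A_+$ and $N_j+\zeta((-1)^ix_2)$ in place of $A_-$.

On the cube $[-1,1]^3$, the functions $M_j,B_j,N_j$ and their gradients are $\simeq0$. Hence $\zeta(\rho_j)\sim6/w_j$, so that $\rho_j\sim j^{-4}$ and $\zeta'(\rho_j)=o(j^{-4})$. Since $(q_j')_-\simeq1$, we obtain, uniformly on the cube,
$$\begin{aligned}2^jB_j(x)&=(w_j+3r_j)x_1+1-x_3-L_j+O(j^{-4}),\\ 2^jB_j'(x)&=w_jx_1+1-x_3-L_j'+O(j^{-4}).\end{aligned} \tag{19}$$

Orthogonality gives $g_j\cdot q_{j-1}'=g_j\cdot q_j$ and $g_j\cdot q_{j+1}=g_j\cdot q_j-r_j|g_j|^2$. After multiplication by $u_j$, these identities read
$$\begin{aligned}2^{j-1}M_j(z_j)&\simeq w_{j-1}u_j-L_j,\\ 2^{j+1}M_j(z_j)&\simeq(w_{j+1}+3r_{j+1})u_j-L_j+3r_ju_j.\end{aligned} \tag{20}$$

Formulas (17), (19) and (20) give the following table. Each numerical entry is correct up to a factor $1+o(1)$.

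| Difference | Slope in $x_1$ | Positive value | Negative value | At the origin |
|---|---|---|---|---|
| $2^j(B_j-B_j')$ | $3r_j$ | $2\eta_jj^{-2}$ at $z_j$ | $-2\eta_jj^{-2}$ at $z_j'$ | $-6j^{-2}$ |
| $2^j(B_j'-M_{j+1})$ | $w_j/2$ | $\eta_j/3$ at $z_j'$ | $-\eta_jj^{-2}$ at $z_{j+1}$ | $-1/2$ |
| $2^{j+1}(M_j-B_{j+1})$ | $w_j$ | $\eta_jj^{-2}$ at $z_j$ | $-2\eta_j$ at $z_{j+1}$ | $-1$ |

Indeed, up to $O(j^{-4})$, the first difference is $3r_jx_1-L_j+L_j'$. To the same accuracy, the second equals $L_{j+1}-L_j'$ at $z_{j+1}$, and the third equals $L_{j+1}-L_j+3r_ju_j$ at $z_j$. Their values at the other primal point follow from the slopes and (17). At the origin, $2^jB_j$, $2^jB_j'$ and $2^jM_j$ all tend to $-1$.

All the primal points lie in the cube and have $x_3=1$, and $x_1$ decreases along the run. Also $\eta_jj^{-2}\gg j^{-3}\gg j^{-4}$. Therefore each unscaled difference exceeds $\delta_j$ at the point in its "positive" column and at every earlier point. It is below $-\delta_j$ at the point in its "negative" column, at every later point, and at the origin.

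*Assembly.* For $i=1,2$, with congruences modulo 2, put
$$a_i=\sum_{j\equiv i}\bigl[\chi_j(B_j-B_j')+\chi_j(B_j'-M_{j+1})\bigr]+\sum_{j\not\equiv i}\chi_j(M_j-B_{j+1}).$$
Every term is convex, nonnegative, and zero at the origin. For each $l\ge1$, its derivatives of order $l$ are bounded on $\mathbb R^3$ by
$$C_l(2^{-j}w_j)^l\delta_j^{1-l}=C_l\,2^{-j}e^{l\sqrt j}j^{3(l-1)}.$$
These bounds are summable in $j$. Hence $a_i$ is convex, Lipschitz and $C^\infty$.

The terms of $a_i$ involve the consecutive differences of the chain $\dots,B_j,B_j',M_{j+1},B_{j+2},\dots$, whose coefficients tend to zero. By the sign pattern above, the series and its gradient telescope at each primal point. At $z_j$, the functions $a_+$ and $a_-$ agree to first order with $B_j$ and $M_j$. At $z_j'$, they agree to first order with $B_j'$ and $N_j$.

Both $\zeta$ terms vanish to first order at $z_j$, and the one in $A_+$ vanishes near $z_j'$. Thus (15) and (18) hold, and Lemma 3 applies. The primal points tend to $(0,0,1)$ and their constraint values tend to zero. Finally, $\theta$ decreases along the run, and $\theta(q_j)=L_j-|z_j|^2/2\to3/2$. ∎

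## V. Remarks

**1) Scope of the step bound.** Under Assumptions 1 and 2, the three theorems give the following classification.

| Corank | Smoothness that guarantees bounded runs without a step bound |
|---|---|
| 0 | $C^1$ suffices |
| 1 | $C^{1,\gamma}$ suffices if and only if $\gamma\ge1/3$ |
| 2 or more | $C^\infty$ does not suffice; quadratic data do |

Coranks above two are obtained from Theorem 3 by adding identically zero constraints. In Theorem 3, the implicit function theorem and Lemma 1 show that $\theta$ is $C^\infty$ with bounded Hessian. That program therefore meets all three assumptions of [1].

**2) Earlier work.** Later convergence proofs for gradient methods with unbounded level sets also restrict the step, by a bounded trial step or by regularizing the search [3, 4]. The analyses of dual gradient methods in [5, 6] use steps tied to a Lipschitz constant.

The closest published counterexamples that I know are those of Gonzaga [7] and of Bolte and Pauwels [8]. There, exact line search produces bounded iterates that do not converge, while the values still converge to the minimum. Morteza [9] obtains escape to infinity for Nesterov trajectories when the minimizers form a ray. In these works the function to be minimized is chosen freely. Here it must be the dual of a program of prescribed smoothness and corank, and Theorem 1 shows that this is a real restriction.

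Lemma 2 is essentially Huard's. Lemma 4(a) is the classical stability argument for weakly analytic constraints [10]. Lemma 4(b) uses Rockafellar's decomposition into elementary vectors [11]. Lemma 5 is a Lipschitz variant of the extension theorem in [2].

**3) Short steps.** The boundary of the orthant can force the trial steps to zero, which is the source of the jamming exhibited by Wolfe [12]. That difficulty is not treated here, and it is why the convergence statements assume $\inf\lambda_k'>0$. The boundedness statements do not need this assumption, and the two counterexamples never touch the boundary.

**4) Analytic constraints.** By Theorem 1, the primal failure in Theorem 3 cannot occur with real-analytic constraints, since an interior exact step has $\lambda_k\ge1/D$. I do not know whether the multipliers must stay bounded for analytic programs of corank two or more.
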